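\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\Fr}{\mathit{Fr}}
\newcommand{\Mon}{\mathit{Mon}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\nop}{\mathsf{nop}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\zero}{\mathsf{zero}}

\begin{document}

\title{Church's Problem for Ordered Multi-Pushdown Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-player games on ordered multi-pushdown automata, in which only the first non-empty stack can be popped. The winning condition may refer to the matching between pushes and pops. It is given by a sentence of monadic second-order logic or by a nondeterministic visibly multi-pushdown automaton. With two or more stacks such automata cannot in general be determinized, so the known results on parity games do not apply. We prove that these games are determined, that winning strategies are computable, and that winning regions are effectively regular. For every fixed number $n\geq 1$ of stacks and for conditions given by automata, deciding the winner is $2^n$-EXPTIME-complete. The tower of exponentials thus has height $2^n$, against $n$ for parity conditions. The same complexity holds for safety control of a plant whose stack operations are observed but whose states and stack symbols are hidden.
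\end{abstract}

\maketitle

\section*{Introduction}

A concurrent program whose threads call recursive procedures can be described by an automaton with several stacks. Two stacks suffice to simulate a Turing machine, so any algorithmic result needs a restriction on their use. \emph{Ordered multi-pushdown automata} (OMPA) \cite{BCCC96} may push on any stack, but may pop only the first non-empty one. They simulate the bounded-phase automata of \cite{LMP07}, and their emptiness problem is 2ETIME-complete \cite{ABH08}. Atig \cite{Ati12} showed that the configurations of an OMPA satisfying an $\omega$-regular property form an effectively recognizable set, and asked whether his method extends to branching time.

The theory has grown in two directions. The first concerns specifications. A requirement such as ``every call that satisfies a precondition returns with the postcondition'' is not $\omega$-regular, since it relates a push to its matching pop. Monadic second-order logic (MSO) with this matching relation is decidable on the finite runs of an OMPA, because these runs have bounded tree-width \cite{MP11,CGK12}. The second direction adds an opponent, which is needed for the synthesis of controllers. Parity games on OMPA with $n$ stacks are $n$-EXPTIME-complete \cite{MW20}.

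Taking both directions at once gives Church's problem for OMPA: given an MSO specification, decide whether a controller can enforce it against every environment, and construct such a controller. This problem was solved for finite-state systems by B\"uchi and Landweber \cite{BL69}, and for one stack by L\"oding, Madhusudan and Serre \cite{LMS04}. Both solutions turn the specification into a deterministic automaton that runs alongside the game. With two stacks such an automaton need not exist \cite{LMP07}. Bounded tree-width does not help by itself either. Suppose that one player fills two unordered stacks in turn, and that her opponent then chooses which of two rational relations she must verify by popping them. These plays have bounded tree-width, and yet the game encodes Post's correspondence problem.

In this paper, we solve Church's problem for OMPA. For winning conditions in MSO with the matching relation, we show that one of the players has a computable winning strategy, and that the winning regions are effectively recognizable (Theorem~\ref{thm:main}). We also determine the complexity when the number $n$ of stacks is fixed and the condition is a nondeterministic visibly multi-pushdown automaton. The problem is then \emph{$2^n$-EXPTIME-complete} (Theorem~\ref{thm:complexity}). So the 2-EXPTIME bound known for one stack becomes 4-EXPTIME for two stacks and 8-EXPTIME for three.

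Our algorithm removes one stack at a time. As in \cite{Ati12}, a play is split into a \emph{head}, which only pushes on the last stack, and the sub-plays that start when these symbols are popped. We replace the sub-plays by a finite game, the \emph{unwinding}, in which the players revisit the head from right to left. The main step is to show that the winner of the unwinding is a finite-state property of the head, in an algebra of tuples of words. This property becomes part of the winning condition of a game with $n-1$ stacks. The unwinding visits a component of the head in $2^{n-2}$ separate pieces, and each visit costs two exponentials. For the lower bound, we let an OMPA sweep $2^n$ times over a word, and we use the sweeps as alternating quantifiers.

As applications, we obtain the exact complexity of safety control under partial observation, the decidability of MSO games with a bounded number of phases, and global model-checking for a branching-time logic with MSO path formulas and a game quantifier.

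\medskip
\noindent{\bf Related works:}
Seth \cite{Set09} solved parity games with a bounded number of phases, and a non-elementary lower bound is given in \cite{ABKS12}. For OMPA, alternating reachability is treated in \cite{CPSW15} and parity games in \cite{MW20}. In these games the winner depends only on the sequence of control states. Temporal logics that follow the matching relation have been studied for one player, see for instance \cite{BD12}. Games defined by two-stack visibly pushdown automata are also considered in \cite{LOT}. We know of no earlier decidability result for games on OMPA with MSO or nondeterministic visibly multi-pushdown conditions, even for two stacks.

Several of our tools are borrowed. Letting one player predict the outcome of a sub-play, and the other accept or challenge the prediction, is Walukiewicz's technique \cite{Wal01}. Evaluating an infinite play at positions that no matching pair crosses is the idea behind the stair conditions of \cite{LMS04}. Our operations on tuples are those of multiple context-free grammars \cite{SMFK91}, whose connection with bounded tree-width is established in \cite{ABSSZ25}. Positive Boolean formulas summarize context-free games in \cite{HMM16}; we nest them to describe a game that is interrupted and resumed. The lower bound uses Stockmeyer's nested counters \cite{Sto74}, as does \cite{ABKS12}.

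\section{Preliminaries}

This section fixes our notation and recalls the classical results that we use.

\medskip
\noindent{\bf Integers:}
We write $[i,j]$ for $\{i,\dots,j\}$. Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The class $j$-EXPTIME consists of the problems solvable in time $\exp_j(x^{O(1)})$ on inputs of size $x$. Hardness refers to polynomial-time reductions.

\medskip
\noindent{\bf Linked words:}
A \emph{linked word} over an alphabet $\Sigma$ is a finite or infinite word together with a set of \emph{links}. A link is a pair $x<y$ of positions, and no position belongs to two links. Concatenation keeps the links of the factors. Unless we explicitly add links, the notation $u_1u_2\cdots$ therefore means that no link joins two factors. MSO formulas on linked words use the letters, the order of positions, and a binary predicate for links.

\medskip
\noindent{\bf Automata on linked words:}
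A \emph{link automaton} has a finite set $B$ of states, with subsets of initial, final and repeated states, a finite set $G$ of symbols, and transitions in $B\times\Sigma\times(G\cup\{-\})\times B$. A run on a linked word is a path that starts in an initial state and reads the word. It must use $-$ at every unlinked position, and the same element of $G$ at the two ends of every link. A finite run is accepting if it ends in a final state, and an infinite run if it visits repeated states infinitely often.

Our links will join pushes to their matching pops. A nondeterministic \emph{visibly multi-pushdown automaton}, whose stack operations are dictated by the letters that it reads, is then a link automaton. Indeed, take its stack alphabet as $G$, use $-$ for internal moves and for pops on an empty stack, and give every push transition a copy that uses $-$. We prove our upper bounds for link automata and our lower bound for this special case.

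\medskip
\noindent{\bf Parity conditions:}
The two players are called Eve and Adam. An infinite sequence of priorities is accepting, or won by Eve, if the largest priority seen infinitely often is even. A B\"uchi word automaton with $b$ states can be turned into a deterministic parity automaton with $2^{O(b\log b)}$ states and $O(b)$ priorities \cite{Pit07}. In a finite parity game, each player has a positional strategy that wins from all of his or her winning vertices, and every vertex is winning for one of them. Eve's winning region is a nested fixed point of her controllable predecessor operator \cite{EJ91}. With vertex set $V$ and $b$ priorities, it is computed by $(|V|+1)^{O(b)}$ evaluations of this operator.

\section{Games on ordered multi-pushdown automata}

In this section, we define the games, state the two main theorems, and give a normal form.

\subsection{The games}

\begin{defi}[Ordered multi-pushdown automata]
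An \emph{$n$-OMPA} is a tuple $\m M=(n,Q,\Sigma,\Gamma,\Delta)$. Each state in the finite set $Q$ belongs to Eve or to Adam. The finite sets $\Sigma$ and $\Gamma$ contain the labels and the stack symbols. A transition in $\Delta$ has the form $(q,a,o,q')$, with $q,q'\in Q$ and $a\in\Sigma$. In a configuration $(q,w_1,\dots,w_n)\in Q\times(\Gamma^*)^n$, the operation $o$ acts as follows:
\begin{itemize}
\item $\nop$ leaves the stacks unchanged;
\item $\push_i\gamma$ replaces $w_i$ by $\gamma w_i$;
\item $\pop_i\gamma$ is enabled if $w_1=\dots=w_{i-1}=\epsilon$ and $w_i$ starts with $\gamma$, and it removes this $\gamma$;
\item $\zero_i$ is enabled if $w_1=\dots=w_i=\epsilon$, and it leaves the stacks unchanged.
\end{itemize}
\end{defi}

A transition in the sense of \cite{Ati12} amounts to at most one pop or test, followed by forced pushes. As in that paper, a set of configurations is \emph{recognizable} if the words $q\,w_1\bot\cdots w_n\bot$ that encode its members form a regular language.

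A \emph{play} is a maximal run, finite or infinite. At each step, the owner of the current state chooses an enabled transition, knowing the whole past. The \emph{trace} of a run is its sequence of labels, with a link from each push to the pop that removes the pushed symbol, if there is one. A \emph{condition} is a set $W$ of linked words. In the game $(\m M,W)$, Eve wins the plays whose trace is in $W$, and Adam wins the others.

\begin{thm}\label{thm:main}
Let $\m M$ be an OMPA, and let $W$ be given by an MSO sentence or by a link automaton. From each configuration one of the players has a winning strategy in $(\m M,W)$, and a program computing such a strategy can be constructed. The configurations from which Eve wins form an effectively recognizable set.
\end{thm}

\begin{thm}\label{thm:complexity}
Fix $n\geq1$. Given an $n$-OMPA, a configuration and a link automaton, deciding whether Eve wins is $2^n$-EXPTIME-complete. An automaton for her winning region can be built within the same time bound. Hardness holds already for empty initial stacks and visibly multi-pushdown automata that accept only finite traces.
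\end{thm}

The following variant of an example of \cite{LMP07} shows why a product construction cannot prove these theorems.

\begin{exa}\label{exa:copy}
Adam performs a push on stack 1 followed by a push on stack 2, and does so some number $\ell$ of times. He loses if he never stops. He then empties stack 1, choosing a bit at each pop. Finally Eve empties stack 2, also choosing a bit at each pop. She wins if she repeats Adam's bits. This condition is first-order, since corresponding pops are linked to neighbouring pushes, and Eve clearly wins the game.

Consider a deterministic automaton whose stacks move together with those of the game. When Eve starts to play, its first stack is empty and its second stack depends only on $\ell$. It has only its finite control to remember Adam's $\ell$ bits. So it can neither recognize the condition nor implement a winning strategy.
\end{exa}

\subsection{A normal form}

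We separate the choices of the players from the pops, and we enforce the order by erasing stacks.

\begin{defi}[Normal form]
A \emph{normal $n$-OMPA}, where $n\geq0$, has states of Eve, states of Adam, and sets $Q_1,\dots,Q_n$ of \emph{pop states}, all pairwise disjoint. The states of the players have only $\nop$ and push transitions. A state of $Q_i$ has exactly one transition $\pop_i\gamma$ for each $\gamma\in\Gamma$, and no other transition. This transition is enabled whenever $\gamma$ is on top of stack $i$, and it also \emph{erases} stacks $1,\dots,i-1$. The pushes of erased symbols remain unlinked. Every transition is its own label, and all runs start with empty stacks.
\end{defi}

We identify a run of a normal OMPA with its trace.

\begin{lem}\label{lem:normal}
From an $n$-OMPA $\m M$ and an MSO sentence or link automaton for $W$, one can construct a normal $n$-OMPA $\m N$, a state $q_0$, and a condition $W'$ in the same formalism, with the following properties. To each configuration $c$ of $\m M$ corresponds a pop-free run $x_c$ of $\m N$ from $q_0$, and:
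\begin{enumerate}
\item up to forced moves, the game $(\m N,W')$ after $x_c$ is the game $(\m M,W)$ from $c$;
\item a finite automaton for a set $R$ of runs can be turned into one for $\{c\mid x_c\in R\}$.
\end{enumerate}
For fixed $n$, both constructions take polynomial time.
\end{lem}

\begin{proof}
For each $i$, the automaton $\m N$ keeps the first symbol of $w_i\bot$ in its control, and the rest on stack $i$. So its control knows which transitions of $\m M$ are enabled. A test becomes a $\nop$. A push saves the old top symbol on the stack. A pop becomes a \emph{silent} $\nop$ that announces the chosen transition, followed by a forced pop that loads the new top symbol. No symbol is ever erased, and the links are those of $\m M$.

From $q_0$, further silent transitions simulate arbitrary pushes and then select a state of $\m M$. The run $x_c$ uses them to load $w_n,\dots,w_1$, each from the bottom, and then to select the state of $c$. A finite transducer computes $x_c$ from the mirror image of the encoding of $c$, which gives (2).

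Let $W'$ consist of the traces that belong to $W$ once the silent positions and their links are deleted and the original labels are restored. This gives (1). An MSO sentence for $W'$ is obtained by relativization. For a link automaton, take a new symbol $g_0$. On silent letters, add loops that use $-$ or $g_0$ at every state. On pop letters, give every transition that uses $-$ a copy that uses $g_0$. The symbol $g_0$ is then used exactly on the links that start at a silent push, and the ends of these links are treated as unlinked.
\end{proof}

\section{Finite algebras for traces}

In this section, we represent winning conditions by finite algebras of tuples of words. We then show that tuples of length $2^{n-1}$ suffice for the runs of a normal $n$-OMPA.

\subsection{Fragments and algebras}

A \emph{$k$-fragment} $f=(f_1,\dots,f_k)$ is a finite linked word cut into $k$ consecutive, possibly empty, \emph{pieces}. Its links may join different pieces. Its \emph{flattening} is the uncut word. We identify a finite linked word $u$ with $(u,\epsilon,\dots,\epsilon)$, and call such a fragment simply a \emph{word}.

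\begin{defi}[Rules]
A \emph{$k$-rule} of arity $\ell\leq2$ is a $k$-fragment $\rho$ over the letters and the variables $x^i_j$, for $i\in[1,\ell]$ and $j\in[1,k]$. Every variable occurs exactly once and is unlinked, and $x^i_1,\dots,x^i_k$ occur in this order. Besides the variables, $\rho$ contains either no letter, or two linked letters, or one unlinked letter. In the last case we require $\ell\leq1$.
\end{defi}

Given $k$-fragments $f^1,\dots,f^\ell$, the fragment $\rho(f^1,\dots,f^\ell)$ is obtained by substituting $f^i_j$ for $x^i_j$ and keeping all links. Let $\Fr_k$ be the least set of $k$-fragments closed under the $k$-rules. It contains the empty word, and is closed under flattening and under concatenation of words. Membership in $\Fr_k$ does not depend on the letters. For fixed $k$, the number of rules is polynomial in the size of the alphabet.

A \emph{$k$-algebra} is a map $h$ from $\Fr_k$ onto a finite set $A$ such that $h(\rho(f^1,\dots,f^\ell))$ depends only on $\rho$ and on the \emph{values} $h(f^i)$. It is represented by the tables of the induced operations on $A$. Surjectivity costs nothing, since the image can be computed from the tables by saturation. The values of words form a monoid $A^\circ\subseteq A$ with unit $1=h(\epsilon)$.

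We say that $h$ \emph{recognizes} a condition $W$ if there are a set $F\subseteq A^\circ$ and an $\omega$-regular language $\Omega$ over $A^\circ$ such that
\[
u\in W\iff h(u)\in F,\qquad u_1u_2\cdots\in W\iff h(u_1)h(u_2)\cdots\in\Omega
\]
for all words $u,u_1,u_2,\ldots$ in $\Fr_k$ with $u_1u_2\cdots$ infinite.

\begin{lem}\label{lem:algebra}
Given $k$ and an MSO sentence or link automaton for $W$, one can construct a $k$-algebra recognizing $W$, the set $F$, and a deterministic parity automaton for $\Omega$. For link automata and fixed $k$, this takes exponential time.
\end{lem}

\begin{proof}
Consider first a link automaton. Assign transitions to the positions of $f$ so that the requirements on linked and unlinked positions hold, and so that each piece $f_j$ carries a path from some state $p_j$ to some state $p'_j$. Let the bit $b_j$ tell whether a transition of this path enters a repeated state. Define $h(f)$ as the set of tuples $(p_j,p'_j,b_j)_{j\in[1,k]}$ obtained in this way. A rule never adds a link to a position of its arguments, so $h$ is an algebra. It has exponential size, and $F$ is read off from the initial and final states. A B\"uchi automaton with state set $B\times\{0,1\}$ accepts $\Omega$, and we determinize it.

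For MSO, we may assume that all variables are set variables, encoded by extra bits on the letters. The atomic formulas say that $X\subseteq Y$, that all positions of $X$ carry a given letter, that some position of $X$ precedes one of $Y$, or that some link goes from $X$ to $Y$. Each of them is defined by a link automaton. For a negation, complement $F$ and $\Omega$. For a conjunction, take the product of the algebras. For a quantifier $\exists X$, let $h'(f)$ be the set of values $h(f')$, where $f'$ ranges over all ways of adding the bit of $X$ to the positions of $f$. This is again an algebra. The new set $F'$ consists of the values of words that meet $F$. The new language $\Omega'$ consists of the sequences of sets from which a sequence in $\Omega$ can be selected, and it is $\omega$-regular.
\end{proof}

\subsection{The shape of a play}\label{sec:shape}

Let $\m N$ be a normal $n$-OMPA with $n\geq1$, and put $k_n=2^{n-1}$. Let $\m N^-$ be the normal $(n-1)$-OMPA in which the pushes on stack $n$ act as $\nop$, keeping their labels, and the states of $Q_n$ become states of Eve without transitions. A \emph{call} of a fragment is an unlinked position labelled by a push on stack $n$. A play of $\m N$ \emph{returns} if it is finite and ends in a state of $Q_n$. Stack $n$ is then empty.

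Every play $e$ of $\m N$ starts with a play $u$ of $\m N^-$, its \emph{head}. If $u$ is infinite or ends outside $Q_n$, then $e=u$. Otherwise, let $c_1,\dots,c_m$ be the calls of $u$ from left to right. Then
\begin{equation}\label{eq:shape}
e=u\;r_m e_m\;r_{m-1}e_{m-1}\cdots r_je_j,\qquad\text{with each $r_i$ linked to $c_i$.}
\end{equation}
Here $r_i$ pops the symbol pushed by $c_i$, and $e_i$ is a play of $\m N$ from the target of $r_i$. Indeed, $r_i$ erases the lower stacks, so the run continues as it would from empty stacks until that play returns. In particular, no link leaves $e_i$. Either all the $e_i$ return, in which case $j=1$ and $e$ returns, or $e_j$ is the only one that does not return. If $m=0$, then $e=u$ returns. A finite run that is not maximal has the same shape, with $u$ or $e_j$ cut short.

We now perform this construction on fragments. An \emph{answer} to a call is either $0$, meaning that the call is never popped, or a pair $(r,e)$ of a letter and a finite linked word. Suppose that every call of a $k$-fragment $f$ has an answer. Let $g_j$ be the concatenation of the words $re$ over the calls of $f_j$, taken from right to left and omitting the answers $0$. Link each $r$ to its call. The resulting $2k$-fragment
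\[
\widehat f=(f_1,\dots,f_k,g_k,\dots,g_1)
\]
is the \emph{extension} of $f$. Its flattening is the \emph{completion} of $f$.

Rules can be extended in the same way. Scan a piece $\rho_j$ of a $k$-rule $\rho$ from right to left, and write $x^i_{2k+1-l}$ for each variable $x^i_l$ that is met. Call the result $g_j$, and put $\rho^0=(\rho_1,\dots,\rho_k,g_k,\dots,g_1)$. If $\rho$ has a call, we also define $\rho^r$ for each letter $r$. The only difference is that, on meeting the call, we write $r\,x^{\ell+1}_1\cdots x^{\ell+1}_{2k}$ and link $r$ to the call. A rule with a call has arity at most one, so $\rho^0$ and $\rho^r$ are $2k$-rules. For $f=\rho(f^1,\dots,f^\ell)$, the definitions give
\begin{equation}\label{eq:double}
\widehat f=
\begin{cases}
\rho^r(\widehat{f^1},\dots,\widehat{f^\ell},e)&\text{if $\rho$ has a call with answer $(r,e)$,}\\
\rho^0(\widehat{f^1},\dots,\widehat{f^\ell})&\text{otherwise.}
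\end{cases}
\end{equation}
When all answers are $0$, the extension only appends $k$ empty pieces. We may therefore regard $\Fr_k$ as a subset of $\Fr_{2k}$, and every $2k$-algebra restricts to a $k$-algebra.

\begin{lem}\label{lem:completion}
Let $f$ be a word without links if $n=1$, and a member of $\Fr_{k_{n-1}}$ if $n\geq2$. Suppose that the words in the answers belong to $\Fr_{k_n}$. Then the completion of $f$ belongs to $\Fr_{k_n}$, and its value in a $k_n$-algebra depends on those words only through their values. For $n\geq2$, the same holds for $\widehat f$.
\end{lem}

\begin{proof}
For $n\geq2$, use \eqref{eq:double} and induction on the construction of $f$. For $n=1$, build $f$ from right to left. Adding a first letter $c$ turns the completion $w$ into $cw$, or into $cwre$ with $c$ linked to $r$. Both operations are $1$-rules.
\end{proof}

\begin{lem}\label{lem:traces}
Every finite run of $\m N$ belongs to $\Fr_{k_n}$. Every infinite run of $\m N$ is a concatenation of words of $\Fr_{k_n}$.
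\end{lem}

\begin{proof}
We use induction on $n$. For $n=1$, the runs of $\m N^-$ have no links. By \eqref{eq:shape}, a finite run of $\m N$ is a completion of a run of $\m N^-$ by shorter runs of $\m N$. So Lemma~\ref{lem:completion} and an induction on the length give the first claim. If an infinite run has an infinite head, we apply the induction hypothesis, or cut the run into letters when $n=1$. Otherwise it is the concatenation of a finite run ending with $r_j$ and of the infinite run $e_j$, and we repeat the argument on $e_j$.
\end{proof}

\subsection{Objectives}

Our induction uses winning conditions of the following form.

\begin{defi}[Objectives]
An \emph{objective} for a normal $n$-OMPA with $n\geq1$ is a tuple $\m O=(h,F,\m D,d_0)$. Here $h$ is a $k_n$-algebra onto a set $A$, we have $F\subseteq A^\circ\times Q$, and $d_0$ is a state of a deterministic parity automaton $\m D$ over $A^\circ$. We require $\m D$ to be \emph{consistent}: for every state $d$ and all words $u_i\in\Fr_{k_n}$ with infinite concatenation, acceptance of $h(u_1)h(u_2)\cdots$ from $d$ depends only on the linked word $u_1u_2\cdots$.

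Eve wins a finite play $u$ ending in state $q$ if $(h(u),q)\in F$. She wins an infinite play $u_1u_2\cdots$ if $\m D$ accepts $h(u_1)h(u_2)\cdots$ from $d_0$.
\end{defi}

By Lemma~\ref{lem:traces}, this assigns a winner to every play. Lemma~\ref{lem:algebra} turns a condition $W$ into an equivalent objective, once the unreachable states of $\m D$ are removed. Consistency holds because each remaining state is reached on some sequence $h(v_1)\cdots h(v_l)$, and acceptance from it means that $v_1\cdots v_lu_1u_2\cdots\in W$.

\section{Solving games on an $n$-OMPA}

In this section, we prove Theorem~\ref{thm:main} and the upper bound of Theorem~\ref{thm:complexity}. By Lemmas~\ref{lem:normal} and~\ref{lem:algebra}, both follow from the next theorem. For link automata, Lemma~\ref{lem:algebra} contributes the one remaining exponential.

\begin{thm}\label{thm:solve}
Let $\m N$ be a normal $n$-OMPA with $n\geq1$, let $q_0$ be a state, and let $\m O$ be an objective. After each finite pop-free run from $q_0$, one of the players has a winning strategy, which can be computed. One can construct a finite automaton for the set of these runs after which Eve wins. For fixed $n$, this construction takes time $\exp_{2^n-1}(K^{O(1)})$, where $K$ is the total size of $\m N$ and $\m O$.
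\end{thm}

We fix $\m N$, $q_0$ and $\m O=(h,F,\m D,d_0)$ until the end of the section. We write $d\cdot t$ for the state that $\m D$ reaches from $d$ on the letter $t$.

\subsection{Removing the last stack}

A \emph{task} is a tuple $v=(q,S,s,d)$, where $q\in Q$, $S\subseteq A^\circ\times Q_n$, $s\in A^\circ$, and $d$ is a state of $\m D$. It describes a sub-play that starts in $q$. The set $S$ contains the ways of returning that are good for Eve. The components $s$ and $d$ summarize what precedes the sub-play, and they matter if it never returns. Accordingly, the objective of $v$ is $\m O_v=(h,F_v,\m D,d)$, with
\[
F_v=S\cup\{(a,p)\mid p\notin Q_n,\ (sa,p)\in F\}.
\]
Let $V$ be the set of tasks. The task $v_0=(q_0,F\cap(A^\circ\times Q_n),1,d_0)$ has objective $\m O$.

A \emph{round} from $v$ is played as follows. The players first build a play $u$ of $\m N^-$ from $q$. If $u$ is infinite or ends outside $Q_n$, its winner under $\m O_v$ wins the round \emph{outright}. Otherwise, let $p\in Q_n$ be its last state and $c_1,\dots,c_m$ its calls. The players then play the \emph{unwinding} of $u$, which has one step for each $i=m,\dots,1$. In step $i$, let $r_i$ be the transition of $p$ that pops the symbol of $c_i$, and let $q'$ be its target. Eve names a set $S'\subseteq A^\circ\times Q_n$, and Adam has two options.
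\begin{itemize}
\item He \emph{skips} the call by choosing $(a_i,p')\in S'$. The unwinding continues with $p'$ in place of $p$.
\item He \emph{enters} the call. The round ends with the \emph{successor} task $(q',S',st,d\cdot t)$. Here $t$ is the value of the completion $u\,r_me_m\cdots r_{i+1}e_{i+1}\,r_i$, for any words $e_l$ with $h(e_l)=a_l$.
\end{itemize}
If Adam skips all calls, let $t$ be the value of the completion $u\,r_me_m\cdots r_1e_1$. Eve wins outright if $(t,p)\in S$, and Adam wins outright otherwise. In both places, $t$ is well defined by Lemma~\ref{lem:completion}.

For $Y\subseteq V$, let $R(v,Y)$ be the game consisting of one round from $v$, which Eve wins if she wins outright or if the successor is in $Y$. The operator
\[
\Phi(Y)=\{v\in V\mid\text{Eve has a winning strategy in }R(v,Y)\}
\]
is monotone. We define a finite parity game $\m H$. At a task $v$, Eve chooses a set $Y$ with $v\in\Phi(Y)$. At $(v,Y)$, Adam chooses the next task in $Y$. A player who cannot move loses. The priority of a task is that of its component $d$. Let $\Win$ be the set of tasks from which Eve wins $\m H$.

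\begin{lem}\label{lem:transfer}
Suppose that in every game $R(v,Y)$ one of the players has a winning strategy. Let $x$ be a finite pop-free run from $q_0$. A player who wins $R(v_0,\Win)$ after $x$ also wins $(\m N,\m O)$ after $x$. A winning strategy can be computed from winning strategies in the games $R(v,Y)$.
\end{lem}

\begin{proof}
Let $P$ be this player. Put $V_P=\Win$ if $P$ is Eve, and $V_P=V\setminus\Win$ if $P$ is Adam. Fix a positional strategy with which $P$ wins $\m H$ from $V_P$.

\medskip
\noindent{\bf Strategies for rounds.}
For each $v\in V_P$, we choose a strategy $\sigma_v$ of $P$ in the round from $v$. If $P$ is Eve, her positional strategy selects a set $Y$, and we let $\sigma_v$ win $R(v,Y)$. If $P$ is Adam, let $Z$ be the set of his replies at the vertices $(v,Y)$ with $v\in\Phi(Y)$. Then $v\notin\Phi(V\setminus Z)$, since otherwise his reply to $V\setminus Z$ would lie both inside and outside $Z$. By assumption he wins $R(v,V\setminus Z)$, and we let $\sigma_v$ do so. In both cases we have:
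\begin{enumerate}
\item[(a)] a round played with $\sigma_v$ is won outright by $P$ or has a successor in $V_P$;
\item[(b)] an infinite sequence of tasks, each obtained from the previous one in this way, follows the positional strategy, so its priorities are winning for $P$.
\end{enumerate}
For the very first round we use instead the strategy that wins $R(v_0,\Win)$ after $x$. It satisfies (a) as well.

\medskip
\noindent{\bf One step of an unwinding.}
At every step reached under one of these strategies, there is a set $S'$ such that:
\begin{enumerate}
\item[(c)] the strategy allows the step in which Eve names $S'$ and Adam enters;
\item[(d)] for every pair $(a,p')$ that lies in $S'$ if $P$ is Eve, and outside $S'$ if $P$ is Adam, the strategy allows some step that skips with $(a,p')$.
\end{enumerate}
For Eve, take the set that she names. For Adam, take the set of pairs with which he skips in reply to no set. If Eve names this set, he cannot skip, and so he enters.

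\medskip
\noindent{\bf The strategy in $\m N$.}
Player $P$ runs a recursive procedure, first invoked on $v_0$. An invocation on a task $v$ plays the head with the strategy chosen for its round. If the head ends in $Q_n$, the invocation simulates the unwinding. At step $i$, the real play performs the forced pop $r_i$. The procedure takes $S'$ as above, and invokes itself on the successor given by (c), which is in $V_P$ by (a). This inner invocation plays the sub-play $e_i$ of \eqref{eq:shape}. If $e_i$ returns in a state $p'$, the outer invocation resumes its unwinding with the skip $(h(e_i),p')$. It finishes when all its calls have been skipped.

These skips are allowed, by induction on the length of the sub-play. Indeed, an invocation that finishes has played a whole round without a successor, so $P$ has won this round outright by (a). Hence $(h(e_i),p')\in S'$ exactly when $P$ is Eve, and (d) applies.

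\medskip
\noindent{\bf The strategy is winning.}
If the first invocation finishes, the play returns, and $P$ wins it under $\m O_{v_0}=\m O$. Otherwise, the invocations that never finish form a chain. Let $v_l=(q_l,S_l,s_l,d_l)$, for $l=0,1,\dots$, be their tasks. Let $y_l$ be the non-empty part of the play between the starts of invocations $l$ and $l+1$. No link leaves $y_l$, and the definition of successors gives
\[
s_{l+1}=s_l\,h(y_l),\qquad d_{l+1}=d_l\cdot h(y_l).
\]
Suppose that the chain is infinite. Then the play is $y_0y_1\cdots$, and $d_0d_1\cdots$ is the run of $\m D$ on $h(y_0)h(y_1)\cdots$. So $P$ wins by (b).

Suppose that the chain ends with $v_l$. An unwinding has finitely many steps, so the head $u$ of this last invocation is infinite or ends outside $Q_n$. By (a), $P$ wins $u$ under $\m O_{v_l}$. By the equations above, this means that $P$ wins the play $y_0\cdots y_{l-1}u$ under $\m O$.
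\end{proof}

\subsection{Computing the winner of an unwinding}

Fix $v=(q,S,s,d)$ and $Y$. The unwinding of a head is a finite game, so it has a winner, whose strategy can be found by exhaustive search. We may thus view $R(v,Y)$ as a game on $\m N^-$, in which a play ending in $Q_n$ is awarded to the winner of its unwinding. We show that this game is again of the kind that we are solving.

\begin{lem}\label{lem:key}
If $n\geq2$, the winning condition of $R(v,Y)$ is given by an objective for $\m N^-$. It can be constructed, for fixed $n$, in time $\exp_{2^{n-1}}(K^{O(1)})$.

If $n=1$, the product of $\m N^-$ with a deterministic finite automaton turns $R(v,Y)$ into a finite parity game with $O(K)$ priorities. It can be constructed in time $2^{K^{O(1)}}$.
\end{lem}

\begin{proof}
For a finite set $X$, let $\Mon(X)$ be the set of monotone Boolean functions, including the constants, whose variables are the elements of $X$. It has at most $2^{2^{|X|}}$ elements. A finite game with outcomes in $X$ has a \emph{formula} in $\Mon(X)$, obtained by reading Eve's choices as disjunctions and Adam's as conjunctions. Eve can force an outcome in $X'\subseteq X$ if and only if the formula holds when exactly the variables in $X'$ are true. We use the following \emph{substitution principle}. If a game is followed by a second game whose formula depends only on the outcome of the first, then the formula of the whole is obtained by substituting these formulas for the outcomes.

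\medskip
\noindent{\bf Making the steps local.}
The successor of a round depends on the value $t$ of a whole completion. We let Adam announce this value, and check it at the end. The set of \emph{modes} is
\[
\Pi=Q_n\cup\{\mathit{stop}_t\mid t\in A^\circ\}.
\]
An \emph{output} is an answer whose word is replaced by its value, that is, $0$ or a pair $(r,a)$ with $a\in A^\circ$. A step on a call $c$ in mode $\pi$ is now a game whose outcome is a new mode and an output. Its formula $\theta(\pi,c)$ is defined by $\theta(\mathit{stop}_t,c)=(\mathit{stop}_t,0)$ and
\[
\theta(p,c)=\bigvee_{S'\subseteq A^\circ\times Q_n}\Big(\bigwedge_{(a,p')\in S'}\big(p',(r,a)\big)\ \wedge\bigwedge_{t\,:\,(q',S',st,d\cdot t)\notin Y}\big(\mathit{stop}_t,(r,1)\big)\Big).
\]
Here $r$ is the transition of $p$ that pops the symbol of $c$, and $q'$ is its target. After all calls have been played, the outputs determine the value $t'$ of the completion. Eve wins if the last mode and $t'$ form a pair in
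\[
\Goal=\{(p,t')\mid(t',p)\in S\}\cup\{(\mathit{stop}_t,t')\mid t\neq t'\}.
\]
Adam wins by moving to $\mathit{stop}_t$ exactly when $t$ is the true value, and he may announce the true value exactly when the true successor is outside $Y$. So this game has the same winner as the unwinding.

\medskip
\noindent{\bf The case $n=1$.}
Heads have no links. For a word $u$ without links, we define a set $X_u\subseteq\Pi\times A^\circ$. It contains $(\pi,a)$ if Eve wins when $u$ remains to be unwound, the mode is $\pi$, and the suffix already unwound has a completion of value $a$. Thus $X_\epsilon=\Goal$.

If $c$ is not a call, then $(\pi,a)\in X_{uc}$ if and only if $(\pi,ca)\in X_u$. If $c$ is a call, then $(\pi,a)\in X_{uc}$ if and only if $\theta(\pi,c)$ holds when
\[
(\pi',0)\text{ is read as }(\pi',ca)\in X_u,\qquad
(\pi',(r,a'))\text{ is read as }(\pi',cara')\in X_u.
\]
The values $ca$ and $cara'$, with $c$ linked to $r$, come from the tables of $h$. So a deterministic automaton with at most $2^{|\Pi||A|}$ states computes $X_u$ from left to right. Eve wins the unwinding of a head $u$ that ends in $p$ if and only if $(p,1)\in X_u$. We also keep track of $h(u)$, and run $\m D$ from $d$ on the values of the single letters. This determines the winner of all other heads, and gives the required parity game.

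\medskip
\noindent{\bf The case $n\geq2$: summaries.}
Let $k=2^{n-2}$, so that $h$ is a $2k$-algebra. When a $k$-fragment $f$ occurs in a head, the unwinding visits its pieces in the order $f_k,\dots,f_1$. Between two visits, the players act elsewhere and may change the mode. We therefore define
\[
T_0=A,\qquad T_j=\text{the set of maps from $\Pi$ to }\Mon(\Pi\times T_{j-1}).
\]
Let $f\in\Fr_k$, and let $\alpha$ assign outputs to the calls in $f_{j+1},\dots,f_k$. We define $\varphi_j(f,\alpha)\in T_j$ by induction on $j$.
\begin{itemize}
\item $\varphi_0(f,\alpha)$ is the value $h(\widehat f)$ for answers with the outputs $\alpha$. It is well defined by Lemma~\ref{lem:completion}.
\item For $j\geq1$, $\varphi_j(f,\alpha)(\pi)$ is the formula of the following game. Start in mode $\pi$, and play the calls of $f_j$ from right to left. The outcome is $(\pi',\varphi_{j-1}(f,\alpha'))$, where $\pi'$ is the last mode and $\alpha'$ extends $\alpha$ by the new outputs.
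\end{itemize}
The \emph{summary} of $f$ is $\varphi(f)=\varphi_k(f,\emptyset)\in T_k$.

The summary determines the winner. Let $\Goal_0\subseteq\Pi\times T_0$ contain $(\pi,a)$ if $\pi$ and the flattening of $a$ form a pair in $\Goal$. Let $\Goal_j\subseteq\Pi\times T_j$ contain $(\pi,\tau)$ if $\tau(\pi)$ holds when exactly the variables in $\Goal_{j-1}$ are true. By induction on $j$, we have $(\pi,\varphi_j(f,\alpha))\in\Goal_j$ if and only if Eve wins when $f_j,\dots,f_1$ remain to be played from mode $\pi$. So Eve wins the unwinding of a head $u$ that ends in $p$ if and only if $(p,\varphi(u))\in\Goal_k$.

\medskip
\noindent{\bf Summaries compose.}
Let $f=\rho(f^1,\dots,f^\ell)$. We compute $\varphi(f)$ from $\rho$ and the summaries $\varphi(f^i)$.

A \emph{point} of $\rho$ is an end of a piece, or a gap between two neighbouring symbols of a piece. An empty piece has a single point. Given a point $z$, let $j_i$ be the number of variables of the $i$-th argument to the left of $z$. Since these variables occur in order, they are $x^i_1,\dots,x^i_{j_i}$. A \emph{record} at $z$ is a tuple $\kappa=(\tau_1,\dots,\tau_\ell,o)$, where $\tau_i\in T_{j_i}$ and $o$ is an output.

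For a point $z$ in the $j$-th piece, we define $E_z(\pi,\kappa)\in\Mon(\Pi\times T_{j-1})$ by induction on $z$ from left to right. Let $z'$ be the point before $z$, if there is one.
\begin{enumerate}
\item If $z$ is the left end of the first piece, $E_z(\pi,\kappa)$ is the variable $(\pi,a)$. Here $a=\rho^r(\tau_1,\dots,\tau_\ell,a')$ if $\rho$ has a call and $o=(r,a')$, and $a=\rho^0(\tau_1,\dots,\tau_\ell)$ otherwise. These rules are evaluated in $A$.
\item If $z$ is the left end of a later piece, $E_z(\pi,\kappa)$ is the variable $(\pi,\tau)$, where $\tau\in T_{j-1}$ is the map $E_{z'}(\cdot,\kappa)$.
\item If $z$ follows a letter that is not a call, $E_z(\pi,\kappa)=E_{z'}(\pi,\kappa)$.
\item If $z$ follows a call $c$, take $\theta(\pi,c)$ and replace each variable $(\pi',o')$ by $E_{z'}(\pi',\kappa')$, where $\kappa'$ is $\kappa$ with $o'$ in place of $o$.
\item If $z$ follows a variable $x^i_l$, take $\tau_i(\pi)$ and replace each variable $(\pi',\tau')$ by $E_{z'}(\pi',\kappa')$, where $\kappa'$ is $\kappa$ with $\tau'$ in place of $\tau_i$.
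\end{enumerate}

Let $\alpha$ assign outputs to the calls of $f$ to the right of $z$. Its record consists of the elements $\tau_i=\varphi_{j_i}(f^i,\alpha|_{f^i})$ and of the output of the call of $\rho$. The latter is taken to be $0$ if $\rho$ has no call to the right of $z$. We claim that, for this record $\kappa$, $E_z(\pi,\kappa)$ is the formula of the game that starts in mode $\pi$, plays the remaining calls of $f_j$, and has outcome $(\pi',\varphi_{j-1}(f,\alpha'))$.

The proof is by induction on $z$. Case (1) is equation~\eqref{eq:double}. In case (2) no call of $f_j$ remains, and $E_{z'}(\cdot,\kappa)=\varphi_{j-1}(f,\alpha)$ by the induction hypothesis. Case (3) is immediate, and case (4) is the substitution principle. In case (5), the game first plays the calls of $f^i_l$, reaching a mode $\pi'$ and an assignment $\alpha'$. The only component of the record that changes is $\tau_i$, which becomes $\tau'=\varphi_{l-1}(f^i,\alpha'|_{f^i})$. By the induction hypothesis, the rest of the game has formula $E_{z'}(\pi',\kappa')$, and this depends on the first part only through $(\pi',\tau')$. With these outcomes, the formula of the first part is $\tau_i(\pi)$, by the definition of $\varphi_l$. The substitution principle now proves the claim.

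At the rightmost point $z$, the claim says that
\[
\varphi(f)=E_z\big(\cdot,(\varphi(f^1),\dots,\varphi(f^\ell),0)\big).
\]

\medskip
\noindent{\bf The new objective.}
It follows that $f\mapsto(h(f),\varphi(f))$ is a $k$-algebra onto its image. A finite play with value $(a,\tau)$ and last state $p$ is declared winning for Eve if $p\in Q_n$ and $(p,\tau)\in\Goal_k$, or if $p\notin Q_n$ and $(sa,p)\in F$. For infinite plays, we let $\m D$ read the first components from the state $d$. This automaton is still consistent. The resulting objective is the winning condition of $R(v,Y)$.

Finally, $|\Pi|$ and $|T_0|$ are $O(K)$, and $|T_j|\leq\big(2^{2^{|\Pi||T_{j-1}|}}\big)^{|\Pi|}$. Hence $|T_k|\leq\exp_{2k}(K^{O(1)})$, where $2k=2^{n-1}$. We represent monotone functions by their truth tables. Clauses (1)--(5) then give the tables of the new algebra in time polynomial in this bound.
\end{proof}

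\subsection{The induction on the number of stacks}

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
We first show that the conclusions of the theorem hold for every game $R(v,Y)$, with the time bound $\exp_{2^n-1}(K^{O(1)})$.

\medskip
\noindent{\bf Basis.} $n=1$. By Lemma~\ref{lem:key}, $R(v,Y)$ is a finite parity game with $2^{K^{O(1)}}$ vertices and $O(K)$ priorities. It can be solved in time $2^{K^{O(1)}}$. Its graph, with Eve's winning vertices as final states, accepts the runs after which she wins.

\medskip
\noindent{\bf Step.} $n>1$. By Lemma~\ref{lem:key}, $R(v,Y)$ is a game on a normal $(n-1)$-OMPA, with an objective of size $\exp_{2^{n-1}}(K^{O(1)})$. The induction hypothesis adds $2^{n-1}-1$ exponentials, for a total of $2^n-1$.

\medskip
In both cases we can evaluate $\Phi$, which is Eve's controllable predecessor operator on the tasks of $\m H$. There are $2^{K^{O(1)}}$ tasks and at most $K$ priorities. So we obtain $\Win$ by solving $2^{K^{O(1)}}$ games $R(v,Y)$, without building $\m H$. We then solve $R(v_0,\Win)$. The automata $\m N$ and $\m N^-$ have the same pop-free runs. By Lemma~\ref{lem:transfer}, the two games have the same winner after each of these runs, and a winning strategy in $\m N$ can be computed.
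\end{proof}

\section{Games on an $n$-OMPA are $2^n$-EXPTIME-hard}\label{sec:lower}

In this section, we prove the lower bound of Theorem~\ref{thm:complexity}. Fix $n\geq1$, and put $m=2^n$. We first express the correctness of a computation with $m$ alternating quantifiers. We then let an $n$-OMPA and a winning condition evaluate them.

\subsection{Encoding computations}

By \cite{CKS81}, every problem in $m$-EXPTIME is accepted by an alternating Turing machine that uses $\exp_{m-1}(s)$ cells, where $s$ is polynomial in the length of the input and larger than it. Fix such a machine and an input, and put $N_j=\exp_j(s)$. A configuration is a word of length $N_{m-1}$ over a fixed alphabet $\Lambda$. Before each step, Eve and then Adam choose a bit. The machine uses her bit in an existential state, and his in a universal state. Each letter of the next configuration is a function of the two bits, the letter in the same cell, and its neighbours. Halting configurations repeat forever. The input is accepted if and only if Eve can force an accepting configuration.

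The letters of \emph{level} $j\in[1,m-1]$ are the bits $0_j$ and $1_j$. The letters of level $m$ are those of $\Lambda$. We define \emph{$j$-blocks} for $j\in[1,m]$, and call the letters of level $j$ in a $j$-block its \emph{digits}.
\begin{itemize}
\item A $1$-block consists of $s$ letters of level 1. The \emph{address} of a digit is its index, counted from $0$.
\item A $(j+1)$-block is a word $\beta_0b_0\beta_1b_1\cdots\beta_lb_l$, where the $\beta_i$ are $j$-blocks and the $b_i$ have level $j+1$. All digits of $\beta_0$ are $0_j$, and $\beta_l$ is the only $\beta_i$ whose digits are all $1_j$. The \emph{address block} of $b_i$ is $\beta_i$. The \emph{address} of $b_i$ is the number written by the digits of $\beta_i$, least significant first.
\end{itemize}
A $j$-block is \emph{sound} if its digits have the addresses $0,1,\dots,N_{j-1}-1$, in this order.

A word $w$ is \emph{formatted} if it is a sequence of $m$-blocks separated by pairs of special letters, which represent the bits of Eve and Adam. We also require that the digits of the first block spell the initial configuration, with any number of trailing blanks, and that the last block contains an accepting state. A formatted word is \emph{correct} if its blocks of all levels are sound, and each $m$-block follows from the preceding one by the step that the two bits select.

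\begin{lem}\label{lem:quantifiers}
One can construct in polynomial time a deterministic finite automaton $\m C$ that reads a word $w$ with $m$ marked sets of positions, such that $w$ is correct if and only if
\[
\forall z_1\,\exists z_2\cdots\forall z_{m-1}\,\exists z_m:\quad\m C\text{ accepts }(w,z_1,\dots,z_m).
\]
\end{lem}

\begin{proof}
Let $w$ be formatted. Two $j$-blocks are \emph{adjacent} if they are consecutive in the same $(j+1)$-block or, for $j=m$, consecutive in $w$. A digit $x$ of the first block \emph{predicts} a letter. For $j<m$, this is the bit of $x$, flipped if all earlier digits of its block are $1_j$. For $j=m$, it is the letter that the machine computes from $x$, the neighbouring digits, and the two bits. A \emph{$j$-conflict} consists of such a digit $x$ and of a digit of the second block that differs from the prediction. The conflict is \emph{real} if its two digits have the same address.

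All $1$-blocks are sound. Suppose that all $j$-blocks are sound. For $j<m$, there is no real $j$-conflict if and only if adjacent $j$-blocks hold consecutive numbers, that is, if and only if all $(j+1)$-blocks are sound. For $j=m$, there is no real conflict if and only if all steps are right. Hence $w$ is correct if and only if it has no real conflict. Moreover, if $j$ is the least level of a real conflict, then all blocks of level at most $j$ are sound.

We view $z_1,\dots,z_m$ as the moves of a dispute, in which Adam chooses the sets of odd index and Eve those of even index. The set $z_1$ is \emph{legal} if it is a $j$-conflict for some $j$. For $i\in[2,j]$, the set $z_i$ is legal if it consists of two digits with different letters, one from the address block of each position of $z_{i-1}$. The sets after $z_j$ are ignored. The first player to make an illegal move loses. If $z_1,\dots,z_j$ are all legal, then $z_j$ consists of two letters of level 1, and its author wins if and only if they have the same address.

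Suppose that all blocks of level less than $j$ are sound. We show, by downward induction on $i\leq j$, that the author of a legal move $z_i$ can force a win if and only if its two positions have the same address. For $i=j$, this is the rule of the dispute. Let $i<j$. If the addresses differ, the address blocks differ at some index, and the opponent wins by choosing the two digits of this index. If the addresses are equal, every legal reply consists of two digits with different addresses, and the opponent loses. It follows that Eve wins the dispute if and only if $w$ is correct.

The automaton $\m C$ accepts if $w$ is formatted and the marked sets form a dispute won by Eve. It needs counters bounded by $s$ to check the lengths of the $1$-blocks, to check the input, and to compare two addresses of level 1. All other tests use a number of states that depends only on $m$ and the machine.
\end{proof}

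\subsection{Sweeping $2^n$ times with $n$ stacks}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:complexity}]
We construct an $n$-OMPA whose labels show the stack operations, including the symbols pushed and popped.

In \emph{sweep $0$}, Eve writes a word $w$ letter by letter. Whenever she writes the special letter for one of her bits, Adam writes the letter for one of his. After each letter, the automaton pushes the symbol $\{i\}$ on stack $i$, for every $i\in[1,n]$. Eve may end this sweep whenever it is her turn.

The automaton then repeats the following \emph{iteration} until all stacks are empty, which ends the play. It pops the top symbol $J\subseteq[1,n]$ of the first non-empty stack, say stack $i$. A player determined by $J$ chooses a bit. The automaton then pushes $J\cup\{l\}$ on stack $l$, for every $l>i$.

Assume that $w$ is non-empty. After sweep $0$, each stack is a concatenation of words of the form $J^{|w|}$. An iteration pushes only on stacks of higher index than the one it pops. So the $|w|$ copies of $J$ are popped in consecutive iterations, which we call \emph{sweep $J$}, and afterwards the stacks have the same form again. Each non-empty set $J$ has exactly one sweep, since its copies are pushed during sweep $J\setminus\{\max J\}$, where sweep $\emptyset$ is sweep $0$. The order of these $m-1$ sweeps does not depend on $w$. We number them $1,\dots,m-1$ in this order, and give the odd ones to Adam and the even ones to Eve.

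By following links backwards, we associate with each iteration a position of $w$. Within one sweep, this is a bijection. So the owner of the $i$-th sweep chooses an arbitrary set $z_i$ of positions of $w$, knowing $w,z_1,\dots,z_{i-1}$.

The winning condition is given by the following visibly multi-pushdown automaton. During sweep $0$, it guesses a vector of $m$ bits for each position of $w$, and runs $\m C$ on $w$ with these marks. It stores the vector with each of the $n$ pushes for that position. In an iteration of the $i$-th sweep, it pops a vector, checks that the chosen bit equals the $i$-th component, and stores the vector with each push of the iteration. It accepts a finite play if all checks succeed and $\m C$ has accepted. It accepts no infinite play.

The checks force the first $m-1$ guessed sets to be $z_1,\dots,z_{m-1}$, while the last set is free. So a finite play is accepted if and only if $\m C$ accepts $(w,z_1,\dots,z_m)$ for some $z_m$. By Lemma~\ref{lem:quantifiers}, Eve wins after sweep $0$ if and only if $w$ is correct. She can force a correct word if and only if the machine accepts its input. Since $n$ is fixed, the whole construction takes polynomial time.
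\end{proof}

\section{Applications}

In this section, we derive three consequences of the main theorems.

\subsection{Partial observation}

A \emph{plant} is a nondeterministic visibly multi-pushdown automaton with a set of bad states. It reads the trace of a play of an OMPA, started with empty stacks, while this play is in progress. Eve sees the play, and hence the stack operations of the plant. She sees neither the state of the plant nor the symbols on its stacks. She must ensure that no run of the plant reaches a bad state.

\begin{cor}
For every fixed number $n\geq1$ of stacks, deciding whether Eve can do so is $2^n$-EXPTIME-complete.
\end{cor}

\begin{proof}
Turn the bad states into accepting sinks. The plant then accepts exactly the plays won by Adam. After exchanging the players, Theorems~\ref{thm:main} and~\ref{thm:complexity} give the upper bound.

For the lower bound, exchange the players in the game of Section~\ref{sec:lower}. After the last iteration, add a $\zero_n$ transition with a new label. On this label, the automaton enters a bad state if $\m C$ has accepted. Eve can avoid the bad state exactly when the machine rejects, and $2^n$-EXPTIME is closed under complement.
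\end{proof}

\subsection{Bounded phases}

Now drop the order on the stacks, so that $\pop_i\gamma$ and $\zero_i$ inspect only stack $i$. A \emph{phase} is a part of a run in which all pops concern the same stack \cite{LMP07}. In a \emph{$k$-phase game}, a pop that would start phase $k+1$ is disabled.

\begin{cor}
For every $k$, the $k$-phase games with empty initial stacks and MSO winning conditions are determined. Their winner and a winning strategy can be computed.
\end{cor}

\begin{proof}
We simulate $n$ stacks by an OMPA with $2k+1$ groups of $n$ stacks, in the order $G_0,G'_0,\dots,G_{k-1},G'_{k-1},G_k$. The top symbols are kept in the control, as in Lemma~\ref{lem:normal}. Before the first pop, the contents are in $G_0$. From then on they are in $G_j$ during phase $j$, with the stack that is being popped in first position, and all earlier groups are empty.

Before the first pop of phase $j+1$, forced moves empty the stacks of $G_j$, in order, onto those of $G'_j$. They then empty those of $G'_j$ onto those of $G_{j+1}$, in the required arrangement. Each content is reversed twice, and the order on pops is respected. A link of the original trace becomes a chain of links, joined by copying steps that consist of a pop and the following push. Such chains are MSO-definable, so the condition can be translated, and Theorem~\ref{thm:main} applies.
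\end{proof}

\subsection{Branching-time global model checking}

Define \emph{state formulas} by
\[
\phi::=C\mid\neg\phi\mid\phi\wedge\phi\mid\mathsf E\,\psi\mid\langle\mathit{Eve}\rangle\,\psi.
\]
Here $C$ is a recognizable set of configurations, and $\psi$ is an MSO sentence on traces that may use state formulas as unary predicates. Such a predicate holds at a position if the configuration before this step satisfies the formula. A configuration satisfies $\mathsf E\,\psi$ if some play from it satisfies $\psi$, and $\langle\mathit{Eve}\rangle\,\psi$ if Eve can enforce $\psi$ from it.

On automata without dead ends, this logic contains CTL$^*$, the case raised in \cite{Ati12}. That fragment uses neither links nor strategies, and does not need the full strength of Theorem~\ref{thm:main}.

\begin{cor}
The configurations of an OMPA that satisfy a state formula form an effectively recognizable set.
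\end{cor}

\begin{proof}
We use induction on the formula, with the stack annotation of \cite{EKS03}. The Boolean cases are clear. Suppose that the state formulas used in $\psi$ define recognizable sets. There is a morphism $\mu$ from $\Gamma^*$ to a finite monoid such that their truth in $(q,w_1,\dots,w_n)$ depends only on $q,\mu(w_1),\dots,\mu(w_n)$. Keep these elements in the control, and save the old element with every pushed symbol, so that a pop can restore it. The labels can then carry the truth values of the state formulas. For $\mathsf E\,\psi$, give all states to Eve. Theorem~\ref{thm:main} yields the winning region of the annotated automaton. A finite transducer computes the annotation of a configuration, so the inverse image of this region is recognizable.
\end{proof}

\section{Conclusion}

Church's problem is decidable for ordered multi-pushdown automata and MSO specifications that see the matching between pushes and pops, and the winning regions are effectively recognizable. For a fixed number $n$ of stacks and nondeterministic automata as specifications, the problem is $2^n$-EXPTIME-complete. The height $2^n$ is the number of sweeps that the automaton of Section~\ref{sec:lower} makes over a single word.

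We leave two questions open. Our strategies are recursive programs, and Example~\ref{exa:copy} shows that stacks moving together with those of the game cannot always implement them. We do not know the weakest natural machine model that can. Also, our simulation of bounded phases uses many stacks, so it does not determine the exact complexity of $k$-phase games with nondeterministic conditions.

\end{document}
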